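\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\abf}{\mathbf a}
\newcommand{\dbf}{\mathbf d}
\newcommand{\tup}{(\mathbf F,\mathbf M,\mathbf R)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Memory-Rate Tradeoff for Two-User Caching with Arbitrary Placement under Nonuniform Random Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a server that delivers files to cache-equipped users over a shared link. For two users with equal caches and i.i.d.\ requests, Deng and Dong determined the minimum average rate under uncoded placement. We remove the restriction on the placement and determine the entire two-user memory-rate region, for any number of files and any file and cache sizes. For every joint demand distribution, the minimum average rate over all codes is the value of a linear program of polynomial size, and an explicit XOR scheme attains it. The converse uses minimum-cost arborescence duality to turn an arbitrary code into such a scheme. For two users with equal caches and an exchangeable demand distribution, we give a necessary and sufficient condition for uncoded placement to be optimal at all file and cache sizes. All i.i.d.\ requests satisfy the condition, and for files of equal size their tradeoff has a closed form. For any number of users, we also show that the Deng--Dong bound for popularity-first uncoded placements is achievable. Finally, for three users with unrestricted placement and arbitrary file sizes, we prove that it is undecidable whether a given list of per-demand rates is achievable.
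\end{abstract}

\section{Introduction}
Coded caching \cite{MN} uses the contents of local caches to serve several requests with one transmission. For equally popular files of equal size, the modified coded caching scheme (MCCS) of \cite{YMA} has the smallest average rate among schemes with \emph{uncoded placement}, in which every cache holds a subset of the library bits. For nonuniform popularity, the general results are approximations \cite{NM,ZLW}.

Exact results for nonuniform popularity have mostly assumed uncoded placement. Sahraei, Quinton and Gastpar \cite{SQG} settled two files. Deng and Dong \cite{DD} settled two users with equal caches and i.i.d.\ requests, by showing that the MCCS with optimized subfile sizes meets a lower bound. Both converses count the bits stored by each subset of users, so they do not apply when a cache holds combinations of files.

Such combinations can lower the rate even with two users \cite{MN,Cao}. The two-user converses that allow them rely on symmetry among the files \cite{Tian,YMA2,Cao}, treat special demand distributions \cite{CW,CWP}, or are confined to two files \cite{CPW}. To our knowledge, the two-user tradeoff for a general popularity distribution has been open for $N\ge3$ files.

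\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, solves the two-user problem. It describes all achievable lists of per-demand rates, for any number of files, any file sizes and any two cache sizes. The converse allows nonlinear codes and vanishing error probability. The matching scheme is binary, linear and error-free. Minimizing the average rate under any joint demand distribution is then a linear program (LP) of polynomial size.

We next specialize to two equal caches. Theorem~\ref{thm:unc} identifies the exchangeable demand distributions for which uncoded placement is optimal at all file and cache sizes. They include all i.i.d.\ requests. Hence the two-user rate of \cite[Theorem 5]{DD} is optimal among \emph{all} caching schemes. For files of equal size and i.i.d.\ requests, Theorem~\ref{thm:closed} gives this rate in closed form. The formula also shows that the further restriction to popularity-first placements, made in \cite[Theorems 1 and 2]{DD}, can incur a loss.

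Two results concern more users. Proposition~\ref{prop:pf} attains the popularity-first bound of \cite{DD} for all demands, including those with repeated requests. Theorem~\ref{thm:three} shows that Theorem~\ref{thm:main} has no algorithmic counterpart for three users, because membership in the three-user region is undecidable. We do not determine the optimal average rate for three or more users with i.i.d.\ requests.

\subsection{Related Works}
The closest results for two users and unrestricted placement are as follows. For equal files and equal caches, the peak rate was found in \cite{MN} for $N=2$ and by Tian \cite{Tian} for all $N$. The average rate under uniform popularity was found in \cite{YMA2}. Cao \emph{et al.} \cite{Cao} obtained the peak rate for equal files and unequal caches. Chang, Peleato and Wang \cite{CPW} allowed arbitrary file sizes, cache sizes and popularities for $N=2$. Theorem~\ref{thm:main} covers all of these shared-link settings.

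Several of our ingredients are known. Storing XORs of files at one user appears in \cite{MN} for two files and in \cite{Cao} for the whole library. We apply it to arbitrary overlapping groups of files. Inequality \eqref{eq:cut} is the two-user case of a bound from \cite{YMA2,WBW}, and our memory bound extends the step of conditioning both caches on one file in \cite{Cao}. Arborescence duality is due to Edmonds \cite{Edm} and Fulkerson \cite{Ful}. We were also guided by a principle from database theory: entropy programs whose constraints condition on one variable at a time have optimizers built from independent shared components \cite{AKNS,IMNPS}. The new step is a bound on the total memory in terms of an arborescence, whose dual solution gives an optimal placement.

The three-user result is a reduction from a theorem of Yashfe \cite{Yas}. It follows the approach of encoding an entropy function in a communication problem \cite{CG}. It uses type classes as in \cite{CY} and a covering argument in the spirit of \cite{EEL}.

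\subsection{Organization and Notations}
Section~\ref{sec:model} gives the model, Section~\ref{sec:scheme} the scheme and Section~\ref{sec:conv} the converse. Section~\ref{sec:char} proves that they match. Section~\ref{sec:opt} studies the optimal placement, Section~\ref{sec:more} treats more users, and Section~\ref{sec:num} works out an example.

We write $\Nc=\{1,\dots,N\}$, $t^+=\max\{t,0\}$ and $\oplus$ for bitwise XOR. Sums indexed by $C$ run over nonempty subsets of $\Nc$. Logarithms are to base two.

\section{System Model}\label{sec:model}
A server holds independent, uniformly distributed files $W_1,\dots,W_N$ and broadcasts to $K$ users over a noiseless link. Before the requests are known, user $k$ stores $Z_k$, an arbitrary function of the library. For a demand $\dbf=(d_1,\dots,d_K)\in\Nc^K$, the server sends $X_\dbf$, also an arbitrary function of the library. User $k$ must recover $W_{d_k}$ from $(\dbf,X_\dbf,Z_k)$.

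Let $\mathbf F=(F_n)$, $\mathbf M=(M_k)$ and $\mathbf R=(R_\dbf)$ be nonnegative vectors of file sizes, cache sizes and per-demand rates.

\begin{definition}\label{def:ach}
The tuple $\tup$ is \emph{achievable} if for every $\epsilon>0$ there are a scale $L\ge1/\epsilon$ and a code with the following properties. The length of $W_n$ is within $\epsilon L$ of $LF_n$ bits. The lengths of $Z_k$ and $X_\dbf$ are at most $L(M_k+\epsilon)$ and $L(R_\dbf+\epsilon)$ bits. For every demand, every user errs with probability at most $\epsilon$. The set of achievable tuples is denoted by $\Rc_{K,N}$.
\end{definition}

Given $\mathbf F$, $\mathbf M$ and a distribution $P$ on $\Nc^K$, the minimum average rate is
\[
\bar R^*=\inf\Big\{\sum_\dbf P(\dbf)R_\dbf:\ \tup\in\Rc_{K,N}\Big\}.
\]
The setting of \cite{DD} has equal caches, $P(\dbf)=\prod_kp_{d_k}$ for a popularity distribution $(p_n)$, and uncoded placement. Except in Section~\ref{sec:more} and Appendix~\ref{app:three}, we take $K=2$ and write $\dbf=(i,j)$.

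\section{Cache Placement for Rate Minimization}\label{sec:scheme}
\subsection{Cache Placement}
A \emph{placement vector} $\abf$ consists of nonnegative numbers $y_{1,n},y_{2,n},z_n$ for each file $n$, and $c_C$ for each nonempty \emph{group} $C\subseteq\Nc$. File $n$ is divided into
\begin{itemize}
\item a subfile of size $z_n$, stored by both users;
\item for $k=1,2$, a subfile $Y_{k,n}$ of size $y_{k,n}$, stored by user $k$ only;
\item for each group $C\ni n$, a subfile $V_{n,C}$ of size $c_C$.
\end{itemize}
We call $\abf$ \emph{feasible} if
\begin{align}
y_{1,n}+y_{2,n}+z_n+\sum_{C\ni n}c_C&=F_n,\qquad n\in\Nc,\label{eq:file}\\
\sum_n(y_{k,n}+z_n)&\le M_k,\qquad k=1,2,\label{eq:mem1}\\
\sum_n(y_{1,n}+y_{2,n}+2z_n)+\sum_C(|C|-1)c_C&\le M_1+M_2.\label{eq:mem2}
\end{align}
Constraints \eqref{eq:mem1} and \eqref{eq:mem2} hold if and only if there are $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$ and
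\begin{equation}\label{eq:theta}
\sum_n(y_{k,n}+z_n)+\theta_k\sum_C(|C|-1)c_C\le M_k,\qquad k=1,2.
\end{equation}
Indeed, one can take $\theta_k$ proportional to the slack in \eqref{eq:mem1}, or $\theta_k=1/2$ if both slacks vanish.

Split each $V_{n,C}$ into parts $V^1_{n,C}$ and $V^2_{n,C}$ of sizes $\theta_1c_C$ and $\theta_2c_C$. For each group $C$, with $m=\min C$, user $k$ additionally stores
\[
V^k_{m,C}\oplus V^k_{n,C},\qquad n\in C\setminus\{m\}.
\]
Its memory use is then the left side of \eqref{eq:theta}. From any one of the parts $V^k_{n,C}$, $n\in C$, user $k$ can compute all the others. A singleton group uses no memory, so $c_{\{n\}}$ is the size of the uncached part of file $n$.

\subsection{Content Delivery}
For demand $(i,j)$, the server first sends $Y_{2,i}\oplus Y_{1,j}$, padding the shorter subfile with zeros. Each user knows one term and recovers the other.

Next, consider each group $C$ that meets $\{i,j\}$ and each $k\in\{1,2\}$. If the file $n=d_{3-k}$ requested by the other user lies in $C$, the server sends $V^k_{n,C}$. The other user receives its part directly, and user $k$ computes any part of this group that it needs. If $d_{3-k}\notin C$, the server sends $V^k_{d_k,C}$.

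Both users recover their files without error, and the rate is
\begin{equation}\label{eq:rate}
r_{ij}(\abf)=\max\{y_{2,i},y_{1,j}\}+\sum_{C:\,C\cap\{i,j\}\ne\emptyset}c_C .
\end{equation}
Rounding the subfile lengths at scale $L$ changes all lengths by $O(1)$ bits, which Definition~\ref{def:ach} permits.

\subsection{Cache Placement Optimization}
The best average rate of this scheme is the value of
\[
\textbf{P0}:\qquad\min_{\abf\ge0}\ \sum_{i,j}P(i,j)\,r_{ij}(\abf)\qquad\text{s.t. \eqref{eq:file}, \eqref{eq:mem1}, \eqref{eq:mem2}.}
\]
There are $2^N-1$ groups, but few of them are needed.

\begin{proposition}\label{prop:lp}
\textbf{P0} is equivalent to an LP with $O(N^3)$ variables and constraints. It has an optimal solution in which at most $N(N+1)/2$ of the $c_C$ are positive.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lp}.
\end{proof}

\section{Converse Bound for Arbitrary Placement}\label{sec:conv}
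Fix an achievable tuple and a sequence of codes with $\epsilon\to0$. Pass to a subsequence along which every joint entropy of files, caches and messages, divided by $L$, converges. Denote the limiting entropies and mutual informations by $\bar H$ and $\bar I$. They satisfy the Shannon inequalities. Writing $W_A=(W_n)_{n\in A}$, we have
\begin{equation}\label{eq:basic}
\bar H(W_A)=\sum_{n\in A}F_n,\quad \bar H(Z_k)\le M_k,\quad \bar H(X_\dbf)\le R_\dbf,\quad \bar H(W_{d_k}|X_\dbf,Z_k)=0,
\end{equation}
where the last equality is Fano's inequality. Define
\begin{equation}\label{eq:defs}
\alpha_{k,n}=\bar I(W_n;Z_k),\qquad e_n=(F_n-\alpha_{1,n}-\alpha_{2,n})^+,\qquad w_{ij}=\bar H(W_j|W_i,Z_1,Z_2).
\end{equation}
Note that $0\le\alpha_{k,n}\le F_n$ and $w_{ii}=0$.

Form a directed graph on $\{0\}\cup\Nc$. It has an arc $0\to n$ of cost $e_n$ for every file $n$, and an arc $i\to j$ of cost $w_{ij}$ for all distinct files $i,j$. An \emph{arborescence} is a set of arcs, exactly one entering each file, along which every file is reachable from $0$. Let $\tau$ be the minimum total cost of an arborescence.

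\begin{lemma}\label{lem:conv}
For every achievable two-user tuple, all $k\in\{1,2\}$ and all $i,j\in\Nc$,
\begin{align}
M_k&\ge\sum_n\alpha_{k,n},\label{eq:single}\\
R_{ij}&\ge\max\{F_i-\alpha_{1,i}+w_{ij},\ F_j-\alpha_{2,j}+w_{ji}\},\label{eq:cut}\\
M_1+M_2&\ge\sum_n(\alpha_{1,n}+\alpha_{2,n}+e_n)-\tau.\label{eq:tree}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}
A coded cache may reveal nothing about any single file and still allow one file to be computed from another. Then the $\alpha_{k,n}$ are small, but so are some of the $w_{ij}$, and \eqref{eq:cut} permits a low rate. Inequality \eqref{eq:tree} gives the memory that these links between files must occupy.
\end{remark}

We also need the optimum arborescence theorem \cite{Edm,Ful}. For nonnegative arc costs, it states that the minimum cost of an arborescence equals the maximum of $\sum_Cc_C$ over weights $c_C\ge0$ on nonempty sets of non-root vertices, subject to the following constraint: the total weight of the sets entered by any arc is at most the cost of that arc. For our graph it reads as follows.

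\begin{lemma}[Edmonds, Fulkerson]\label{lem:EF}
There are numbers $c_C\ge0$, $\emptyset\ne C\subseteq\Nc$, such that for all $n,i,j\in\Nc$,
\begin{equation}\label{eq:dual}
\sum_Cc_C=\tau,\qquad \sum_{C\ni n}c_C\le e_n,\qquad \sum_{C:\,j\in C,\ i\notin C}c_C\le w_{ij}.
\end{equation}
\end{lemma}

\section{Memory-Rate Tradeoff Characterization}\label{sec:char}
The weights in Lemma~\ref{lem:EF} serve as the subfile sizes of a scheme that is at least as good as the given code on every demand.

\begin{theorem}\label{thm:main}
Let $K=2$, and let $N$, the file sizes and the cache sizes be arbitrary. A tuple $\tup$ is achievable if and only if there is a feasible placement vector $\abf$ with
\[
R_{ij}\ge r_{ij}(\abf)\qquad\text{for all }i,j\in\Nc.
\]
In particular, for every joint demand distribution $P$, the minimum average rate $\bar R^*$ equals the value of \textbf{P0}.
\end{theorem}
\begin{proof}
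Sufficiency was shown in Section~\ref{sec:scheme}. For necessity, take an achievable tuple, the quantities in \eqref{eq:defs} and the weights $c_C$ of Lemma~\ref{lem:EF}.

\emph{Step 1) Choice of the placement.} Put $t_n=\sum_{C\ni n}c_C$. By \eqref{eq:dual}, $t_n\le e_n$ and
\begin{equation}\label{eq:Delta}
\Delta:=\sum_ne_n-\tau=\sum_n(e_n-t_n)+\sum_C(|C|-1)c_C\ge0.
\end{equation}
The numbers $\mu_k=M_k-\sum_n\alpha_{k,n}$ are nonnegative by \eqref{eq:single}, and $\mu_1+\mu_2\ge\Delta$ by \eqref{eq:tree}. Hence there are $\theta_1,\theta_2\ge0$ with sum one and $\theta_k\Delta\le\mu_k$. Set
\[
z_n=(\alpha_{1,n}+\alpha_{2,n}-F_n)^+,\qquad y_{k,n}=\alpha_{k,n}-z_n+\theta_k(e_n-t_n).
\]
Since $\alpha_{3-k,n}\le F_n$, we have $z_n\le\alpha_{k,n}$, and so $y_{k,n}\ge0$.

\emph{Step 2) Feasibility.} As $e_n-z_n=F_n-\alpha_{1,n}-\alpha_{2,n}$,
\[
y_{1,n}+y_{2,n}+z_n+t_n=\alpha_{1,n}+\alpha_{2,n}-z_n+e_n=F_n,
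\]
which is \eqref{eq:file}. By \eqref{eq:Delta}, the left side of \eqref{eq:theta} equals $\sum_n\alpha_{k,n}+\theta_k\Delta$, which is at most $M_k$. Thus $\abf$ is feasible.

\emph{Step 3) Rates.} For every $(i,j)$, including $i=j$,
\begin{align*}
y_{2,i}+\sum_{C:\,C\cap\{i,j\}\ne\emptyset}c_C
&=y_{2,i}+t_i+\sum_{C:\,j\in C,\ i\notin C}c_C\\
&\le F_i-(y_{1,i}+z_i)+w_{ij}\\
&\le F_i-\alpha_{1,i}+w_{ij}\ \le\ R_{ij}.
\end{align*}
The first inequality uses \eqref{eq:file} and \eqref{eq:dual}, the second uses $t_i\le e_i$, and the third is \eqref{eq:cut}. Exchanging the roles of the users gives the same bound with $y_{1,j}$ in place of $y_{2,i}$. By \eqref{eq:rate}, $r_{ij}(\abf)\le R_{ij}$.
\end{proof}

Thus, for two users, neither nonlinear coding nor a vanishing error probability enlarges the region attained by error-free XOR codes.

\begin{remark}\label{rem:unc}
Under uncoded placement, the region is that of Theorem~\ref{thm:main} with $c_C=0$ for $|C|\ge2$. Such vectors describe uncoded placements. Conversely, given uncoded codes, let $\abf$ list their limiting subfile sizes. Then $\alpha_{k,n}=y_{k,n}+z_n$ and $w_{ij}=c_{\{j\}}$ for $i\ne j$, so \eqref{eq:cut} becomes $R_{ij}\ge r_{ij}(\abf)$. This recovers the two-user converse of \cite{DD}.
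\end{remark}

\section{Optimal Cache Placement}\label{sec:opt}
\subsection{The Gain of Coded Placement}
Any group can be replaced by uncoded subfiles that use the same memory.

\begin{lemma}\label{lem:rep}
Let $\abf$ be feasible, let $\theta_1,\theta_2$ satisfy \eqref{eq:theta}, and let $C$ be a group of size $g\ge2$ with $c_C=c$. Set $c_C$ to zero. For every $n\in C$, add $c/g$ to $c_{\{n\}}$ and add $\theta_k(g-1)c/g$ to $y_{k,n}$, $k=1,2$. The new vector satisfies \eqref{eq:file} and \eqref{eq:theta} with the same $\theta_1,\theta_2$. With $u=|C\cap\{i,j\}|$, the rate $r_{ij}$ is unchanged if $u=0$, and otherwise its change is at most
\begin{equation}\label{eq:change}
\frac cg\big(u+(g-1)\max\{\theta_1,\theta_2\}-g\big).
\end{equation}
\end{lemma}
\begin{proof}
In each file of $C$, a subfile of size $c$ is replaced by subfiles of total size $c$. User $k$ frees $\theta_k(g-1)c$ of memory and fills the same amount. If $u=0$, no term of \eqref{eq:rate} changes. Otherwise the sum in \eqref{eq:rate} changes by $uc/g-c$, and the maximum grows by at most $\max\{\theta_1,\theta_2\}(g-1)c/g$.
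\end{proof}

\begin{corollary}\label{cor:gain}
If $\tup$ is achievable with two users, then $(\mathbf F,\mathbf M,\frac32\mathbf R)$ is achievable with uncoded placement. The constant $3/2$ cannot be reduced.
\end{corollary}
\begin{proof}
Take $\abf$ from Theorem~\ref{thm:main} and replace all groups of size at least two. Expression \eqref{eq:change} is at most $(u-1)c/g\le c/2$, so $r_{ij}$ grows by at most $r_{ij}(\abf)/2$.

For sharpness, let $\mathbf F=(1,1)$ and $\mathbf M=(1,0)$. The choice $c_{\{1,2\}}=1$ serves every demand at rate $1$. An uncoded placement has $r_{12}=1+c_{\{1\}}$, $r_{21}=1+c_{\{2\}}$ and $c_{\{1\}}+c_{\{2\}}\ge1$. By Remark~\ref{rem:unc}, it needs $R_{12}+R_{21}\ge3$.
\end{proof}

\subsection{The Optimality of the MCCS}
Now let $M_1=M_2=M$, and let $P$ be \emph{exchangeable}, that is, $P(i,j)=P(j,i)$. Let $q_n$ be the probability that at least one user requests file $n$. Restricting \textbf{P0} to uncoded placements with $y_{1,n}=y_{2,n}=y_n$, and writing $x_n=c_{\{n\}}$, gives
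\begin{align*}
\textbf{P1}:\qquad\min_{x,y,z\ge0}\ \ &\sum_nq_nx_n+\sum_{i,j}P(i,j)\max\{y_i,y_j\}\\
\text{s.t.}\ \ &x_n+2y_n+z_n=F_n\ \ (n\in\Nc),\qquad\sum_n(y_n+z_n)\le M.
\end{align*}
Its value $\bar R_{\rm MCCS}$ is the rate of the optimized MCCS. For i.i.d.\ requests, \textbf{P1} is problem P4 of \cite{DD} with $K=2$. For distinct files $m,n$ and $u\in\{1,2\}$, define
\[
\sigma_u(m,n)=\Pr\big[\,|\{d_1,d_2\}\cap\{m,n\}|=u\,\big].
\]

\begin{theorem}\label{thm:unc}
Consider two users with equal caches and an exchangeable demand distribution. Then $\bar R_{\rm MCCS}$ is the minimum average rate under uncoded placement. The equality $\bar R^*=\bar R_{\rm MCCS}$ holds for all $\mathbf F$ and $M$ if and only if
\begin{equation}\label{eq:pair}
\sigma_2(m,n)\le\sigma_1(m,n)\qquad\text{for all }m\ne n.
\end{equation}
In particular, for i.i.d.\ requests with any popularity distribution and any file sizes, the optimized MCCS is optimal among all caching schemes.
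\end{theorem}
\begin{proof}
Exchanging $y_{1,n}$ and $y_{2,n}$ for all $n$ preserves feasibility and turns $r_{ij}$ into $r_{ji}$. It therefore preserves the average rate. The objective of \textbf{P0} is convex, so averaging the two vectors allows us to assume $y_{1,n}=y_{2,n}$. With Remark~\ref{rem:unc}, this proves the first statement.

Suppose that \eqref{eq:pair} holds, and take an optimal solution of \textbf{P0} with $y_{1,n}=y_{2,n}$. It satisfies \eqref{eq:theta} with $\theta_1=\theta_2=1/2$, so \eqref{eq:change} equals $c(2u-g-1)/(2g)$. For $g\ge3$ this is never positive. For $C=\{m,n\}$ it is $c/4$ when $u=2$ and $-c/4$ when $u=1$, so the average rate changes by at most
\[
\frac c4\big(\sigma_2(m,n)-\sigma_1(m,n)\big)\le0.
\]
Replacing all groups of size at least two yields a feasible point of \textbf{P1} without increasing the average rate. Theorem~\ref{thm:main} now gives $\bar R^*=\bar R_{\rm MCCS}$.

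Suppose instead that $\sigma_2>\sigma_1$ for some pair $m,n$. Let $F_m=F_n=1$ and $M=1/2$, and give all other files size $\delta>0$. Taking $c_{\{m,n\}}=1$ and leaving the other files uncached shows that $\bar R^*\le\sigma_1+\sigma_2+2\delta$.

For a feasible point of \textbf{P1}, put $v_\ell=y_\ell+z_\ell$. Assume without loss of generality that $v_m\ge v_n$, and let $\beta=\max\{v_m,1/4\}$. A demand for exactly one of the two files, say $\ell$, costs at least $x_\ell+y_\ell=1-v_\ell\ge1-\beta$. A demand for both costs at least
\[
x_m+y_m+x_n\ge2-v_m-2v_n\ge1+\beta.
\]
The last step uses $v_n\le1/2-v_m$ if $v_m\ge1/4$, and $v_n\le v_m$ otherwise. Hence $\bar R_{\rm MCCS}\ge\sigma_1+\sigma_2+(\sigma_2-\sigma_1)/4$, which exceeds $\bar R^*$ for small $\delta$.

Finally, i.i.d.\ requests satisfy $\sigma_2(m,n)=2p_mp_n\le p_m^2+p_n^2\le\sigma_1(m,n)$.
\end{proof}

\begin{remark}
The last statement of Theorem~\ref{thm:unc} needs equal caches. With uniform i.i.d.\ requests, the example in Corollary~\ref{cor:gain} has average rate $1$, while uncoded placement needs at least $5/4$.

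It also needs two users. Take three users, two unit files, uniform i.i.d.\ requests and $M=1/3$. The coded placement of \cite{CFL} achieves rate $4/3$ when both files are requested, and rate $1$ suffices otherwise. The average is $5/4$, while the uncoded optimum of \cite{YMA} is $4/3$.
\end{remark}

\subsection{Solution Structure for Files of Equal Size}
Let $h(t)=2t-t^2$. Under i.i.d.\ requests, this is the probability that a set of files with total popularity $t$ receives a request.

\begin{theorem}\label{thm:closed}
Consider two users with cache size $M\in[0,N]$ each, files of unit size, and i.i.d.\ requests with $p_1\ge\dots\ge p_N$. As a function of $M$, the minimum average rate over all caching schemes is the lower convex envelope of the points
\begin{equation}\label{eq:points}
\bigg(\frac{n_0+n_1}2,\ \ \frac12h\Big(\sum_{n_0<n\le n_1}p_n\Big)+\sum_{n>n_1}h(p_n)\bigg),
\end{equation}
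taken over all integers $0\le n_0\le n_1\le N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

At the point $(n_0,n_1)$, both users store the $n_0$ most popular files. They store complementary halves of the next $n_1-n_0$ files and nothing of the rest. A similar division into fully, partly and not cached files was used in \cite{HKD} to obtain order-optimal rates.

\section{Memory-Rate Tradeoff for More Than Two Users}\label{sec:more}
\subsection{Popularity-First Placement}
Consider $K$ users and an uncoded placement in which, for every set of $l$ users, the part of file $n$ stored by exactly that set has size $b_{n,l}$. Following \cite{DD}, call it \emph{popularity-first} if $b_{1,l}\ge\dots\ge b_{N,l}$ for $1\le l\le K$. If the distinct requested files are $\phi(1)<\dots<\phi(D)$, every delivery has rate at least
\begin{equation}\label{eq:pf}
\sum_{l=0}^{K-1}\sum_{i=1}^{D}\binom{K-i}{l}b_{\phi(i),l};
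\end{equation}
see \cite{SQG} and \cite[Lemma 2]{DD}. The zero-padded MCCS meets this bound when $D=K$, but may exceed it when requests repeat \cite{DD}. Applying the MCCS in layers removes the gap.

\begin{proposition}\label{prop:pf}
For every $K$, every popularity-first placement and every demand, the rate \eqref{eq:pf} is achievable.
\end{proposition}
\begin{proof}
Sending the uncached parts of the requested files gives the term $l=0$, and parts stored by all users need no transmission. Fix $1\le l<K$. Put $\beta_u=b_{\phi(u),l}$ and $\beta_{D+1}=0$, so that $\beta_u$ is nonincreasing. For $1\le u\le D$, let layer $u$ consist of the positions in $(\beta_{u+1},\beta_u]$ of each subfile of $\phi(1),\dots,\phi(u)$ stored by exactly $l$ users. A user requesting any other file needs nothing from this layer, and we treat it as requesting $\phi(1)$.

The layer now has subfiles of equal size and exactly $u$ distinct requests. By \cite{YMA}, it can be delivered with $\binom K{l+1}-\binom{K-u}{l+1}=\sum_{i=1}^u\binom{K-i}l$ messages, each of size $\beta_u-\beta_{u+1}$. Summing over $u$ gives $\sum_{i=1}^D\binom{K-i}l\beta_i$.
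\end{proof}

\subsection{Arbitrary Placement}
The proof of Theorem~\ref{thm:main} uses the fact that each $w_{ij}$ conditions on a single file. A third user brings in entropies conditioned on two files, and these can express a whole entropy function.

For a nonempty finite set $\Omega$, let $\bar\Gamma^*_\Omega$ be the closure of the set of functions $S\mapsto H((\xi_e)_{e\in S})$, $S\subseteq\Omega$, where the $\xi_e$ are random variables on finite alphabets. We use three known facts.
\begin{itemize}
\item The set $\bar\Gamma^*_\Omega$ is a convex cone \cite{ZY}.
\item It is not polyhedral when $|\Omega|=4$ \cite{Mat}.
\item No algorithm decides, given $\Omega$ and an integer-valued function $f$, whether $f\in\bar\Gamma^*_\Omega$ \cite[Theorem 1]{Yas}.
\end{itemize}

Let $f$ be a nondecreasing function on the subsets of $\Omega$ with $f(\emptyset)=0$. We associate with it a three-user tuple. Every cache has size $M=\sum_Sf(S)-f(\Omega)$. There is one file of size $f(S)$ for each $S\subseteq\Omega$, including an empty file for $S=\emptyset$. One more file, labeled $*$, has size $M$. The rates are
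\begin{align}
R_{(\emptyset,*,*)}&=0,\label{eq:dummy}\\
R_{(S,T,U)}&=f(T)+f(U)+f(S\cup T\cup U)-f(T\cup U),\qquad S,T,U\subseteq\Omega,\ T\ne U,\label{eq:STU}
\end{align}
and $R_\dbf=F_{d_1}+F_{d_2}+F_{d_3}$ for all other demands.

\begin{theorem}\label{thm:three}
This tuple is achievable if and only if $f\in\bar\Gamma^*_\Omega$. Consequently, no algorithm decides, given $N$ and an integer tuple $\tup$ with three equal cache sizes, whether the tuple lies in $\Rc_{3,N}$. Moreover, $\Rc_{3,17}$ is not a polyhedron.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

Theorem~\ref{thm:three} concerns per-demand rates and unequal file sizes. It does not rule out a formula for the average rate under i.i.d.\ requests.

\section{Numerical Example}\label{sec:num}
Take two users with equal caches, three unit files, and i.i.d.\ requests with popularity $(0.8,0.1,0.1)$. The smallest rate among the points \eqref{eq:points} at each memory value is
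\[
\begin{array}{c|ccccccc}
M&0&0.5&1&1.5&2&2.5&3\\\hline
(n_0,n_1)&(0,0)&(0,1)&(1,1)&(1,2)&(1,3)&(2,3)&(3,3)\\
\text{rate}&1.34&0.86&0.38&0.285&0.18&0.095&0
\end{array}
\]
By Theorem~\ref{thm:closed}, the tradeoff has corners $(0,1.34)$, $(1,0.38)$, $(2,0.18)$ and $(3,0)$. At $M=2$, each user stores file~1 and half of each other file.

No popularity-first placement attains this point. Such a placement has $y_1\ge y_2\ge y_3$, so the objective of \textbf{P1} equals
\[
0.19\sum_n(x_n+y_n)+0.77x_1+(0.77y_1-0.16y_2-0.18y_3).
\]
The last two terms are nonnegative, and $M=2$ forces $\sum_n(x_n+y_n)\ge1$. The rate is therefore at least $0.19$.

Thus the claim in \cite[Theorems 1 and 2]{DD} that popularity-first placement is optimal for two users does not hold in general. The exchange of subfile sizes used to prove it can make the size of an uncached part negative. Theorem~5 of \cite{DD} does not impose this ordering and is unaffected.

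\section{Conclusion}
We determined the two-user memory-rate region for any number of files and any file and cache sizes, with no restriction on the placement. Uncoded subfiles and XORs within groups of files suffice, and arborescence duality supplies their sizes. For two equal caches and i.i.d.\ requests the XORs in the caches are unnecessary, so the optimized MCCS is optimal among all codes. For three users, membership in the per-demand region is undecidable. The minimum average rate for three or more users with i.i.d.\ requests is left open.

\appendices
\section{Proof of Proposition~\ref{prop:lp}}\label{app:lp}
Introduce variables $s_{m,n}$ with $0\le s_{m,n}\le s_{m,m}$ for $m\le n$, and set $s_{m,n}=0$ for $m>n$. In \textbf{P0}, make the substitutions
\[
\sum_{C\ni n}c_C\ \to\ \sum_ms_{m,n},\qquad
\sum_C(|C|-1)c_C\ \to\ \sum_{m<n}s_{m,n},\qquad
\sum_{C:\,C\cap\{i,j\}\ne\emptyset}c_C\ \to\ \sum_m\max\{s_{m,i},s_{m,j}\}.
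\]
With one auxiliary variable for each maximum, the result is an LP with $O(N^3)$ variables and constraints.

Given $(c_C)$, let $s_{m,n}$ be the sum of $c_C$ over the groups with $\min C=m$ and $n\in C$. The first two expressions keep their values, and the third does not increase.

Conversely, given $(s_{m,n})$ and a group $C$ with $\min C=m$, let $c_C$ be the length of the set
\[
\big\{t\in[0,s_{m,m}):\ \{n:s_{m,n}>t\}=C\big\}.
\]
For every $t\in[0,s_{m,m})$, the set $\{n:s_{m,n}>t\}$ has minimum $m$. Integrating over $t$ shows that all three expressions keep their values, so the two problems are equivalent. For fixed $m$ these sets are nested, and there are at most $N-m+1$ of them. Summing over $m$ gives at most $N(N+1)/2$ groups.\hfill$\square$

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
The files are independent, and conditional entropy is subadditive. Hence, for every $B\subseteq\Nc$,
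\begin{equation}\label{eq:super}
\bar I(W_B;Z_k)=\sum_{n\in B}F_n-\bar H(W_B|Z_k)\ge\sum_{n\in B}\alpha_{k,n}.
\end{equation}
Taking $B=\Nc$ gives \eqref{eq:single}.

For $X=X_{(i,j)}$, \eqref{eq:basic} gives
\begin{align*}
R_{ij}\ge\bar H(X|Z_1)&\ge\bar I(X;W_i|Z_1)+\bar I(X;W_j|W_i,Z_1,Z_2)\\
&=\bar H(W_i|Z_1)+\bar H(W_j|W_i,Z_1,Z_2)=F_i-\alpha_{1,i}+w_{ij}.
\end{align*}
The same argument starting from user 2 completes \eqref{eq:cut}.

To prove \eqref{eq:tree}, fix an arborescence of cost $\tau$, and let $\rho(n)\to n$ be its arc entering $n$. Define
\[
B=\{n\in\Nc:\rho(n)=0\text{ or }e_n=0\},\qquad A=\Nc\setminus B.
\]
For $n\in B$, the arc entering $n$ costs at least $e_n$, since either it leaves the root or $e_n=0$. The arcs entering vertices of $A$ therefore cost at most $\tau-\sum_{n\in B}e_n$ in total.

List $A$ in order of nondecreasing distance from the root. For $n\in A$, the parent $\rho(n)$ is a file, and it lies either in $B$ or earlier in the list. The chain rule gives
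\begin{equation}\label{eq:chain}
\bar H(W_A|W_B,Z_1,Z_2)\le\sum_{n\in A}w_{\rho(n),n}\le\tau-\sum_{n\in B}e_n.
\end{equation}
Using \eqref{eq:super} and then \eqref{eq:chain},
\begin{align*}
M_1+M_2&\ge\sum_{k=1}^2\big[\bar I(W_B;Z_k)+\bar H(Z_k|W_B)\big]\\
&\ge\sum_{n\in B}(\alpha_{1,n}+\alpha_{2,n})+\bar I(W_A;Z_1,Z_2|W_B)\\
&\ge\sum_{n\in B}(\alpha_{1,n}+\alpha_{2,n}+e_n)+\sum_{n\in A}F_n-\tau.
\end{align*}
For $n\in A$ we have $e_n>0$, so $F_n=\alpha_{1,n}+\alpha_{2,n}+e_n$. This proves \eqref{eq:tree}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
By Theorem~\ref{thm:unc}, it suffices to solve \textbf{P1}, where now $q_n=h(p_n)$. Let $\psi$ be the stated envelope. It is convex, nonnegative and zero at $N$, so it is nonincreasing on $[0,N]$.

For a partition $(G_0,G_1,G_2)$ of $\Nc$, set $x_n=1$ on $G_0$, $y_n=1/2$ on $G_1$ and $z_n=1$ on $G_2$. This placement has memory $|G_2|+|G_1|/2$ and rate
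\begin{equation}\label{eq:part}
\frac12h\Big(\sum_{n\in G_1}p_n\Big)+\sum_{n\in G_0}h(p_n).
\end{equation}
The points \eqref{eq:points} are of this form. Since \textbf{P1} is convex, $\bar R_{\rm MCCS}\le\psi(M)$.

We next show that every partition lies on or above $\psi$. Suppose that $i<j$, $i\in G_a$ and $j\in G_b$ with $a<b$, and exchange $i$ and $j$. The memory is unchanged. If $b=2$, then \eqref{eq:part} does not increase, because $h$ is increasing on $[0,1]$. If $(a,b)=(0,1)$, let $s$ be the total popularity of $G_1\setminus\{j\}$. The rate changes by
\[
\tfrac12\big[h(s+p_i)-h(s+p_j)\big]-\big[h(p_i)-h(p_j)\big]\le0,
\]
because $h$ is also concave. Each exchange strictly decreases $\sum_aa\sum_{n\in G_a}n$, so the process ends at one of the points \eqref{eq:points}.

Finally, take any feasible $(x,y,z)$ and let $\eta$ be uniform on $[0,1)$. Put $n$ in $G_1$ if $\eta<2y_n$, in $G_0$ if $2y_n\le\eta<2y_n+x_n$, and in $G_2$ otherwise. The expected memory of this partition is $\sum_n(y_n+z_n)\le M$. Also,
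\[
\Pr[n\in G_0]=x_n,\qquad\Pr[\{i,j\}\cap G_1\ne\emptyset]=2\max\{y_i,y_j\},
\]
so the expectation of \eqref{eq:part} is the objective of \textbf{P1}. By Jensen's inequality and the monotonicity of $\psi$, this objective is at least $\psi(M)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}
In this appendix, $W_S$ denotes the single file labeled by $S\subseteq\Omega$.

\emph{1) Achievability implies $f\in\bar\Gamma^*_\Omega$.} Take limits as in Section~\ref{sec:conv}, so that \eqref{eq:basic} holds. By \eqref{eq:dummy}, $\bar H(W_*|Z_k)=0$ for $k=2,3$. Since $\bar H(Z_k)\le M=\bar H(W_*)$, it follows that $\bar H(Z_k|W_*)=0$ for $k=2,3$.

Write $H'$ for $\bar H$ with additional conditioning on $(Z_1,W_*)$. For $T\ne U$ and $X=X_{(S,T,U)}$, we have $\bar H(W_T,W_U|X,W_*)=0$. Thus
\[
R_{(S,T,U)}\ge\bar I(X;W_T,W_U|W_*)+H'(X|W_T,W_U)\ge f(T)+f(U)+H'(W_S|W_T,W_U).
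\]
Comparison with \eqref{eq:STU} gives
\begin{equation}\label{eq:cond}
H'(W_S|W_T,W_U)\le f(S\cup T\cup U)-f(T\cup U).
\end{equation}
The file $W_\emptyset$ has zero entropy, so the choice $U=\emptyset$ conditions on $W_T$ alone.

By \eqref{eq:cond}, $H'(W_S|W_\Omega)=0$ for all $S$. Therefore
\[
H'(W_\Omega)=H'\big((W_S)_{S\subseteq\Omega}\big)\ge\sum_Sf(S)-M=f(\Omega).
\]
For $S\ne\emptyset$, \eqref{eq:cond} also gives $H'(W_\Omega|W_S)\le f(\Omega)-f(S)$, and hence $H'(W_S)\ge f(S)$. As $W_S$ has size $f(S)$, we conclude that $H'(W_S)=f(S)$.

For $e\in S$, \eqref{eq:cond} gives $H'(W_{\{e\}}|W_S)=0$ and $H'(W_S|W_{S\setminus\{e\}},W_{\{e\}})=0$. By induction on $|S|$, $H'(W_S|(W_{\{e\}})_{e\in S})=0$. Consequently,
\[
f(S)=H'\big((W_{\{e\}})_{e\in S}\big)=\lim\frac1LH\big((W_{\{e\}})_{e\in S}\,\big|\,Z_1,W_*\big).
\]
A conditional entropy function is a convex combination of entropy functions. Since $\bar\Gamma^*_\Omega$ is a closed convex cone, it contains $f$.

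\emph{2) $f\in\bar\Gamma^*_\Omega$ implies achievability.} Fix $\delta>0$. Choose random variables $\xi_e$ on finite alphabets, with rational joint probabilities, such that $\xi_S=(\xi_e)_{e\in S}$ satisfies $|H(\xi_S)-f(S)|\le\delta$ for all $S$. Let $L$ be a large multiple of their common denominator. Let $\Tc_S$ be the set of length-$L$ sequences whose empirical distribution is the law of $\xi_S$. Then $|\Tc_\emptyset|=1$ and
\[
\log|\Tc_S|=LH(\xi_S)+O(\log L).
\]
For $S\subseteq S'$, the projection $\Tc_{S'}\to\Tc_S$ commutes with permutations of the $L$ positions, which act transitively on $\Tc_S$. Every fiber therefore has size $|\Tc_{S'}|/|\Tc_S|$. We write $t_S$ for the projection of $t\in\Tc_\Omega$.

Give $W_S$ a length of $\ell_S=\lceil\log|\Tc_S|\rceil$ bits, and give $W_*$ a length of $\lfloor LM\rfloor$ bits. Fix injections $\iota_S:\Tc_S\to\{0,1\}^{\ell_S}$. In the group $G=\prod_S\{0,1\}^{\ell_S}$, consider
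\[
\Lambda=\big\{(\iota_S(t_S))_{S\subseteq\Omega}:t\in\Tc_\Omega\big\},\qquad|\Lambda|=|\Tc_\Omega|.
\]
On average, $J$ independent uniform translates of $\Lambda$ leave at most $|G|\exp(-J|\Lambda|/|G|)$ points uncovered. This is less than one for $J=\lfloor(|G|/|\Lambda|)\ln|G|\rfloor+1$, so some $J$ translates cover $G$. Fix such a cover. It satisfies
\[
\log J\le\sum_S\ell_S-\log|\Tc_\Omega|+O(\log L).
\]

Users 2 and 3 store $W_*$. User 1 stores the index of a translate $\gamma\oplus\Lambda$ that contains $(W_S)_{S\subseteq\Omega}$. Thus $W_S=\gamma_S\oplus\iota_S(t_S)$ for all $S$, where $t\in\Tc_\Omega$ is known to the server and $\gamma$ is known to user 1.

For a demand $(S,T,U)$ with $T\ne U$, the server sends $W_T$, $W_U$ and the index of $t_{S\cup T\cup U}$ in the fiber over $t_{T\cup U}$. Users 2 and 3 receive their files directly. User 1 computes $t_T$ and $t_U$, then $t_{S\cup T\cup U}$, and finally $W_S$. The message has
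\[
\ell_T+\ell_U+\big\lceil\log\big(|\Tc_{S\cup T\cup U}|/|\Tc_{T\cup U}|\big)\big\rceil
\]
bits. The demand $(\emptyset,*,*)$ needs no transmission. For all other demands, the server sends the requested files.

All lengths meet their targets up to $O(\delta)L+O(\log L)$, where the first constant depends only on $|\Omega|$. Taking $\delta$ small and then $L$ large proves achievability.

\emph{3) Consequences.} Every function in $\bar\Gamma^*_\Omega$ is nondecreasing and vanishes at $\emptyset$, and both properties can be checked directly. For an integer-valued $f$ with these properties, the associated tuple is integral and computable from $f$. An algorithm for achievability would thus decide membership in $\bar\Gamma^*_\Omega$, contradicting \cite{Yas}.

The tuple depends linearly on $f$ and has $2^{|\Omega|}+1$ files. If $\Rc_{3,17}$ were a polyhedron, then $\bar\Gamma^*_\Omega$ would be polyhedral for $|\Omega|=4$, contradicting \cite{Mat}.\hfill$\square$

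\end{document}
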